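# On the Value of Overhearing in MIMO Amplify-and-Forward Multi-Hop Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ source antennas communicate with an $n$-antenna destination through $L$ equally spaced clusters of $k$ relay antennas. The stages transmit one at a time, each with power at most $P$, and only the destination knows the fading. When each cluster hears only its predecessor and $P$ is proportional to $L$, Wagner and Wittneben found that amplify-and-forward needs $k/n$ to grow linearly in $L$ to sustain a rate proportional to $n$. We let every stage hear all preceding stages, with Rayleigh fading and power gain $d^{-\eta}$ at distance $d$. For $\eta>1$, $k\ge\max\{n,L\}$ and $L\le P\le L^\eta$, we determine the best rate per frame of linear relaying up to a factor that depends only on $\eta$. At $P=L$, overhearing lowers the order of the required cluster size if and only if $\eta<2$. With $k=n$, the required power has order $L^{(\eta+1)/2}$ for $\eta\ge3$ and $L^{\eta(\eta+1)/(\eta+3)}$ for $\eta\le3$. Non-cooperating relays with scalar weights attain these orders. The converse allows cooperation within clusters, linear coding across independently faded frames, and any independent fading coefficients of zero mean and unit variance.

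## I. Introduction

A long chain of amplify-and-forward relay clusters accumulates noise, and the product of its channel matrices concentrates on few spatial modes. Wagner and Wittneben [1] asked how many relays are needed to offset the second effect. They let the antenna numbers grow first and the number of clusters $L$ afterwards. At a fixed destination signal-to-noise ratio (SNR), which takes a power $P$ proportional to $L$, their criterion for linear capacity scaling is $k/n=\Omega(L)$.

Their model discards every reception from a stage other than the immediate predecessor. They point out that such receptions might be used to raise the rate. In a long network this could matter even under strong attenuation, because one weak link can bypass many hops. This paper determines how far the criterion of [1] can be improved in this way.

The chain without overhearing has been studied from several sides. Borade, Zheng and Gallager [2] showed that $k=n$ retains all degrees of freedom if the logarithm of the SNR outgrows $L$. Large-antenna spectra and rates appear in [3]–[6], and Simmons, Coon and Warsi [7] obtained scaling laws for finitely many antennas from Lyapunov exponents. Combining the transmissions of all preceding terminals is known for single-antenna networks as multihop diversity [8] or energy accumulation [9]. Vakil and Liang [10] form amplify-and-forward clusters from nearby nodes. Oveis Gharan and Khandani [11] found the multiplexing gain of amplify-and-forward in general topologies, for a fixed network and SNR tending to infinity. To our knowledge, the trade-off among power, cluster size and length under overhearing has not been determined before.

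Our first contribution is a construction. Neighbouring clusters are merged into groups, which makes the chain both wider and shorter. Depending on the parameters, the signal is either carried all the way or stopped early. In the latter case the destination collects many weak copies of it from afar.

Our main contribution is a converse showing that no linear scheme without channel knowledge does better by more than a constant factor. It is non-asymptotic and loses no logarithmic factors. Its hypothesis $k\ge L$ holds automatically in the order of limits of [1]. The restriction to linear relays matters: quantizing relays achieve linear scaling with $k$ proportional to $n$ and $P$ proportional to $L$, even without overhearing [12], [13].

The converse intercepts the signal on a random set of links and charges the intercepted part to the information that the destination has about relay noise. The remaining part is controlled through an expected determinant. Bounding ergodic capacity by an expected determinant is standard (see, e.g., [14]), and our calculus for such determinants follows the mixed characteristic polynomials of Marcus, Spielman and Srivastava [15]. Random deletion of links is in the spirit of percolation bounds on information flow [16].

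## II. Notation

The superscript $*$ denotes the conjugate transpose, $\|\cdot\|$ the Euclidean or Frobenius norm, and $\preceq$ the positive semidefinite order. Logarithms are natural, and $x^+=\max\{x,0\}$. The submatrix of $\mathbf B$ with rows $I$ and columns $J$ is $\mathbf B_{IJ}$. For power series, $F\trianglelefteq G$ means that each coefficient of $F$ is at most the corresponding coefficient of $G$.

The exponent $\eta>1$ is fixed. We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that depends only on $\eta$. Throughout,
$$
\beta=\frac kn,\qquad w=P^{1/\eta},\qquad q=\frac{\eta}{\eta-1},\qquad
R(r)=\frac kr\Big(\frac Pr\Big)^{\frac2{\eta-1}}=kr\Big(\frac wr\Big)^{2q}.
$$
The function $R$ is decreasing on $(0,\infty)$.

## III. Transmission Protocol & System Model

Stage $0$ consists of the $n$ source antennas, stages $1,\dots,L$ are the clusters, and stage $L+1$ is the destination. This numbering is the reverse of that in [1]. A frame has $L+1$ slots. In slot $m$ of frame $t$, only stage $m$ transmits. It sends $\mathbf x_{m,t}$, and every stage $l>m$ receives
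$$
\mathbf y_{l,m,t}=\sqrt{g_{l-m}}\,\mathbf H_{l,m,t}\,\mathbf x_{m,t}+\mathbf z_{l,m,t}.
$$
The noise entries are i.i.d. $\mathcal{CN}(0,1)$. The fading coefficients have zero mean and unit variance. They are independent across antennas, links and frames, and independent of the noise and the source. The destination knows all of them, and the other stages know none. Unless stated otherwise, $0\le g_d\le d^{-\eta}$. The model of [1] is the case $g_1=1$ and $g_d=0$ for $d\ge2$.

A *linear scheme* consists of a number of frames $T\ge1$ and deterministic matrices $\mathbf A_0,\dots,\mathbf A_L$. Stack everything that stage $l$ receives during these frames into $\mathbf y_l$, the corresponding noise into $\mathbf z_l$, and everything it sends into $\mathbf x_l$. Put $\mathbf y_0=\mathbf z_0=\mathbf s\sim\mathcal{CN}(\mathbf 0,\mathbf I_{nT})$. We require
$$
\mathbf x_l=\mathbf A_l\mathbf y_l,\qquad Q_{l,t}:=\mathsf E\|\mathbf x_{l,t}\|^2\le P\quad\text{for all } l\le L \text{ and all } t .
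$$
As in [1], this expectation includes the fading.

A scheme is *elementary* if it has the following form:

- $T=1$, and the source antennas send independent symbols of power $P/n$;
- each relay antenna sends a weighted sum of its own receptions, with power at most $P/k$;
- all antennas of a cluster use the same weights.

We index the transmissions by $v=(m,t)$ and the scalar observations by $o$. Observation $o$ is made at stage $l(o)$ and stems from the transmission $v(o)$. It equals $\sqrt{g_o}\,\mathbf h_o\mathbf x_{v(o)}+z_o$, where $g_o$ is the gain of its link and $\mathbf h_o$ is a row of a channel matrix. We call $\mathbf h_o$ a row *at stage* $l(o)$.

Distinct observations at one stage are uncorrelated after averaging over the fading. Hence, for $1\le l\le L$,
$$
Q_{l,t}=\sum_{o:\,l(o)=l}\omega_{t,o}\,\big(1+g_oQ_{v(o)}\big),\tag{1}
$$
where $\omega_{t,o}$ is the squared norm of the part of column $o$ of $\mathbf A_l$ that belongs to frame $t$.

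## IV. Ergodic Capacity & Information About the Noise

The rate of a scheme is
$$
C=\tfrac1T\,I(\mathbf s;\mathbf y_{L+1}\mid\text{fading}),
$$
and $C^\star$ is its supremum over linear schemes. Rates are in nats per frame, so the factor $(L+1)^{-1}$ common to all schemes is omitted. Linear capacity scaling means $C^\star=\Omega(n)$. Clearly $C^\star$ is nondecreasing in $P$.

By linearity,
$$
\mathbf y_{L+1}=\sum_{l=0}^{L+1}\mathbf G_l\mathbf z_l,\qquad \mathbf G_{L+1}=\mathbf I,
$$
where $\mathbf G_l$ depends only on rows at stages greater than $l$. Let $\mathbf N_l=\sum_{m\ge l}\mathbf G_m\mathbf G_m^*$. For $0\le a\le L$ and $\gamma\ge1$, define
$$
\mathbf C_a=[\mathbf G_0\cdots\mathbf G_a]^*\,\mathbf N_{a+1}^{-1}\,[\mathbf G_0\cdots\mathbf G_a],\qquad
D_a(\gamma)=\tfrac1T\,\mathsf E\log\det(\mathbf I+\gamma^{-1}\mathbf C_a),
$$
where the brackets denote a block row.

The quantity $D_a:=D_a(1)$ is the information per frame that the destination has about the source symbols and the noise of stages $1,\dots,a$. We have
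$$
D_0=C,\qquad T(D_l-D_{l-1})=\mathsf E\log\det\mathbf N_l-\mathsf E\log\det\mathbf N_{l+1}\ge0.\tag{2}
$$
Jensen's inequality applied to $TD_L=\mathsf E\log\det\mathbf N_0$ gives
$$
D_L\le n\sum_{d\ge1}\log(1+Pd^{-\eta})\le nw\int_0^\infty\log(1+x^{-\eta})\,dx\lesssim nw.\tag{3}
$$
The matrix $\mathbf C_0$ has size $nT$, and $\mathsf E\operatorname{Tr}\mathbf C_0\le\mathsf E\|\mathbf G_0\|^2\le nTP\sum_d d^{-\eta}$. Therefore
$$
C\le n\log\gamma+D_0(\gamma)\qquad\text{and}\qquad C\le n\log\Big(1+P\sum_{d\ge1} d^{-\eta}\Big).\tag{4}
$$

## V. Preliminaries From Matrix Theory

### A. Log-Determinants

For positive definite $\mathbf X$ and positive semidefinite $\mathbf Z$, concavity of $\log\det$ gives
$$
\operatorname{Tr}\big((\mathbf X+\mathbf Z)^{-1}\mathbf Z\big)\le\log\det(\mathbf X+\mathbf Z)-\log\det\mathbf X\le\operatorname{Tr}(\mathbf X^{-1}\mathbf Z).\tag{5}
$$

### B. Coefficientwise Bounds

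Let $\mathbf Z\succeq\mathbf 0$, and let $\mathbf D$ be a diagonal matrix of variables, possibly with repetitions. Expanding in principal minors and applying Hadamard's inequality to each of them gives
$$
\det(\mathbf I+\mathbf D\mathbf Z)\trianglelefteq\prod_i(1+\mathbf D_{ii}\mathbf Z_{ii}).\tag{6}
$$
If $u_1,\dots,u_k\ge0$ have sum $U$, then for every $\mu\ge0$, as power series in $\theta$,
$$
\prod_{i=1}^k(1+\theta u_i)\trianglelefteq e^{\mu+k\mu^2/2}\exp(\theta e^{-\mu}U).\tag{7}
$$
Indeed, Maclaurin's inequality bounds the coefficient of $\theta^j$ on the left by
$$
\binom kj\Big(\frac Uk\Big)^j\le \frac{U^j}{j!}\,e^{-j(j-1)/(2k)},
$$
and $\mu j-j(j-1)/(2k)\le\mu+k\mu^2/2$ for all integers $j\ge0$. Inequality (7) is where the finite size of a cluster enters the converse.

### C. Expected Determinants

Let $\mathbf Y$ have independent zero-mean rows $\mathbf Y_o$ with $\mathsf E\,\mathbf Y_o^*\mathbf Y_o=\boldsymbol\Sigma_o$. For deterministic $\mathbf X\succ\mathbf 0$ and $\mathbf B\succeq\mathbf 0$,
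$$
\mathsf E\det(\mathbf X+\mathbf Y^*\mathbf B\mathbf Y)=\sum_I\det\mathbf B_{II}\,\Big(\prod_{o\in I}\partial_{\boldsymbol\Sigma_o}\Big)\det\mathbf X,\tag{8}
$$
where $\partial_{\boldsymbol\Sigma}$ is the derivative with respect to $\mathbf X$ in direction $\boldsymbol\Sigma$. The case $\mathbf B=\mathbf I$ is in [15].

To verify (8), put $\mathbf Z=\mathbf Y\mathbf X^{-1}\mathbf Y^*$. By Cauchy–Binet, the determinant on the left equals
$$
\det\mathbf X\sum_{|I|=|J|}\det\mathbf B_{IJ}\det\mathbf Z_{JI}.
$$
A term with $I\ne J$ is linear in a row $\mathbf Y_o$ with $o\in J\setminus I$, so its mean is zero. For $I=J$, the product $\det\mathbf X\det\mathbf Z_{II}$ is the coefficient of $\prod_{o\in I}t_o$ in $\det(\mathbf X+\sum_ot_o\mathbf Y_o^*\mathbf Y_o)$. It thus equals $(\prod_{o\in I}\partial_{\mathbf Y_o^*\mathbf Y_o})\det\mathbf X$, which is multilinear in the independent matrices $\mathbf Y_o^*\mathbf Y_o$. Taking expectations gives (8).

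## VI. Capacity Scaling

**Theorem 1.** *Let $\eta>1$, $k\ge\max\{n,L\}$ and $L\le P\le L^\eta$. Define*
$$
\Xi=\max\left\{\frac\beta L\Big(\frac PL\Big)^{\frac2{\eta-1}},\ \Big(\frac{\beta^{\eta-1}P^{\eta+3}}{L^{\eta(\eta+1)}}\Big)^{\frac1{2\eta}}\right\}.
$$

*(a) If $g_d\le d^{-\eta}$ for all $d$, then for any independent zero-mean, unit-variance fading, every linear scheme satisfies*
$$
C\lesssim n\log\big(1+\min\{\Xi,L\}\big).
$$

*(b) If $g_d=d^{-\eta}$ for all $d$ and the fading is $\mathcal{CN}(0,1)$, then some elementary scheme satisfies*
$$
C\gtrsim n\log\big(1+\min\{\Xi,L\}\big).
$$

The two terms of $\Xi$ have the following interpretation. Groups of $d$ clusters cover a distance $r$ in $r/d$ hops of width $kd$. By the criterion of [1], they can carry about $kd^2/r$ streams. The accumulated noise stays bounded if $(r/d)\,d^\eta/P\le1$, and the largest such $d$ gives $R(r)$ streams. The first term of $\Xi$ is $R(L)/n$.

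If relaying stops at distance $r$, the destination collects a total SNR of about $rPL^{-\eta}$ from the active clusters. This balances $R(r)/n$ at
$$
r_0=w\,(\beta L^\eta/P)^{1/(2q)}\ge w,\qquad\text{where}\qquad R(r_0)=nPr_0L^{-\eta}.
$$
The second term of $\Xi$ is $R(r_0)/n$. With $r_*=\min\{r_0,L\}$ we therefore have
$$
w\le r_*\le L,\qquad R(r_*)=n\Xi\ge R(L)\ge1,\qquad nPr_*L^{-\eta}\le n\Xi.\tag{9}
$$

**Corollary 1.** *Let $L\to\infty$ with $k\ge\max\{n,L\}$.*

*(i) In the setting of Theorem 1(b), let $P=L^p$ with fixed $p\in[1,\eta]$. Then $C^\star=\Omega(n)$ if and only if $k/n=\Omega(L^{\sigma})$, where*
$$
\sigma=\frac{\min\{\eta+1-2p,\ \ \eta(\eta+1)-p(\eta+3)\}}{\eta-1}.
$$

*(ii) Suppose that $g_d$ decays faster than every power of $d$, that $P$ is polynomially bounded in $L$, and that $k/n\le L^{1-\varepsilon}$ for some $\varepsilon>0$. Then $C^\star=o(n)$ for any fading allowed in Section III.*

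**Proof.** Part (i) restates the condition $\Xi=\Omega(1)$. For (ii), let $P\le L^p$ with $p\ge1$. Fix $\eta>p$, and choose $c\ge1$ with $g_d\le cd^{-\eta}$. Dividing the gains by $c$ and multiplying the power by $c$ leaves $C^\star$ unchanged. So Theorem 1(a) applies, for large $L$, with power $cL^p$. If $\eta$ was chosen large enough, both terms of $\Xi$ tend to zero. ∎

For $p=1$ the exponent is $\sigma=\min\{1,(\eta^2-3)/(\eta-1)\}$. Thus the linear law of [1] cannot be improved when $\eta\ge2$. By Theorem 1(a) and monotonicity, this holds for every $P=O(L)$. For $\sqrt3<\eta<2$ sublinear cluster sizes suffice, and for $\eta\le\sqrt3$ even $k=n$ does. The table shows what larger powers achieve.

| $\eta$ | Order of $k/n$ needed at $P=L^p$ | Order of $P$ needed at $k=n$ | Order of $P$ for the direct link alone |
|---|---|---|---|
| 2 | $\max\{1,L^{6-5p}\}$ | $L^{6/5}$ | $L^2$ |
| 3 | $\max\{1,L^{2-p}\}$ | $L^{2}$ | $L^3$ |
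| 4 | $\max\{1,L^{(5-2p)/3}\}$ | $L^{5/2}$ | $L^4$ |

## VII. Analysis

We begin with a bound on $D_a(\gamma)$ in terms of freely chosen test sequences. A particular choice yields a recursion between length scales, and Theorem 1(a) follows from this recursion. The bound rests on Lemmas 2 and 3, which are stated and proved in the Appendix. The hypotheses of Theorem 1 are in force throughout, and $\nu_d=(d/w)^\eta=d^\eta/P$.

**Lemma 1.** *Let $0\le a\le L$ and $\gamma\ge1$. Let $\phi_m$ for $0\le m\le L$, and $\mu_l,\epsilon_l$ for $a<l\le L$, be nonnegative numbers. Suppose that $\phi_m\ge1$ for $m\le a$, and that*
$$
\phi_m\le e^{\mu_l}(1+\nu_{l-m})\,\phi_l+\epsilon_l\,\nu_{l-m}\qquad\text{whenever } m<l,\ a<l\le L.\tag{10}
$$
*Then every linear scheme satisfies*
$$
D_a(\gamma)\le\sum_{l=a+1}^L(2\mu_l+k\mu_l^2)+\frac2\gamma\left[\sum_{l=a+1}^L\epsilon_l(D_l-D_{l-1})+nP\sum_{m=0}^L\frac{\phi_m}{(L+1-m)^\eta}\right].\tag{11}
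$$

**Proof.** We choose the marking probabilities $\lambda_o$ of the Appendix. Let $o$ be an observation at stage $l\in(a,L]$ of a transmission $v$ of stage $m$, and write $\nu=\nu_{l-m}$. Put $\lambda_o=\min\{1,\epsilon_l\nu/\phi_m\}$, with $\lambda_o=1$ if $\phi_m=0$. Then $(1-\lambda_o)\phi_m=(\phi_m-\epsilon_l\nu)^+$. Since $\nu g_oQ_v\le1$, condition (10) gives
$$
(1-\lambda_o)\,g_o\phi_mQ_v\le e^{\mu_l}\phi_l\,(1+g_oQ_v),\qquad \lambda_o\,g_o\phi_mQ_v\le\epsilon_l.\tag{12}
$$

The numbers $\tau_v$ of Lemma 3 satisfy $\tau_{m,t}\le\phi_mQ_{m,t}$. For $m\le a$ this holds because $\phi_m\ge1$. For larger $m$ it follows by induction from (1) and the first inequality in (12). Lemmas 2 and 3 now give
$$
TD_a(\gamma)\le T\sum_{l=a+1}^L(2\mu_l+k\mu_l^2)+\frac2\gamma\sum_{o:\,l(o)>a}\lambda_og_o\tau_{v(o)}\,\mathsf E\pi_o .
$$

By (5) and (2), for $l\le L$,
$$
\sum_{o:\,l(o)=l}\mathsf E\pi_o=\mathsf E\operatorname{Tr}(\mathbf N_l^{-1}\mathbf G_l\mathbf G_l^*)\le T(D_l-D_{l-1}).
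$$
Together with the second inequality in (12), this bounds the contribution of the relay stages. At the destination $\lambda_o=\pi_o=1$, and each transmission is observed by $n$ antennas. This gives the last sum in (11). ∎

**Corollary 2 (of Lemma 1).** *Let $0\le a\le L$, $h=L+1-a$ and $a'=a+\lfloor h/2\rfloor$. If $r\ge w$, $R(r)\ge1$ and $\gamma\ge1$, then*
$$
D_a(\gamma)\lesssim R(r)+\frac1\gamma\Big[nPh^{-\eta}\big(r+\min\{a,h\}\big)+\Big(\frac rh\Big)^\eta D_{a'}\Big].\tag{13}
$$

**Proof.** Put $b=h/4$ and $\kappa=e^{2(\eta-1)}$. For $0\le m\le L$ define
$$
\delta_m=\min\{(m-a)^+,b\},\qquad f_m=\frac{r(b-\delta_m)}{b(r+\delta_m)},\qquad p_m=2\Big(\frac w{r+\delta_m}\Big)^q,
$$
$$
\mu_m=(\eta-1)p_m,\qquad \phi_m=\kappa e^{-\mu_m}f_m^\eta .
$$
For $m\le a$ we have $f_m=1$ and $p_m\le2$, so $\phi_m\ge1$.

We first verify (10). Let $m<l$ and $\nu=\nu_{l-m}$. Since $f_m+r/b=r(r+b)/\big(b(r+\delta_m)\big)$ and $\delta_l-\delta_m\le l-m$,
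$$
f_m\le f_l+\Big(f_l+\frac rb\Big)\frac{l-m}{r+\delta_m}.
$$
Convexity gives $(x+y)^\eta\le(1+p)^{\eta-1}(x^\eta+p^{1-\eta}y^\eta)$ for $x,y\ge0$ and $p>0$. Taking $p=p_m$, we obtain
$$
e^{-\mu_m}f_m^\eta\le f_l^\eta+2^{1-\eta}\nu\Big(f_l+\frac rb\Big)^\eta\le(1+\nu)f_l^\eta+\Big(\frac rb\Big)^\eta\nu .
$$
Thus (10) holds with $\epsilon_l=\kappa(r/b)^\eta$, and we use this value for $l\le a'$.

For $l>a'$ we use $\epsilon_l=\kappa(w/b)^\eta$ instead. In that range $\phi_m\ne0$ forces $l-m>b$, and then $\epsilon_l\nu\ge\kappa\ge\phi_m$. So (10) holds there as well.

It remains to estimate the three sums in (11). Since $\delta_l\ge(l-a)/4$,
$$
k\sum_{l=a+1}^L\mu_l^2\lesssim k\int_0^\infty\Big(\frac w{r+x/4}\Big)^{2q}dx\lesssim R(r).
$$
By Cauchy–Schwarz and $L\le k$, also $\sum_{l>a}\mu_l\lesssim\sqrt{R(r)}\le R(r)$.

By (2), (3) and $w\le r$,
$$
\sum_{l=a+1}^L\epsilon_l(D_l-D_{l-1})\lesssim\Big(\frac rh\Big)^\eta D_{a'}+\Big(\frac wh\Big)^\eta D_L\lesssim\Big(\frac rh\Big)^\eta D_{a'}+nPh^{-\eta}r .
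$$

In the last sum of (11), the indices $m<a$ contribute at most $\kappa\sum_{i=1}^a(h+i)^{-\eta}\lesssim h^{-\eta}\min\{a,h\}$. Since $\phi_m=0$ for $m\ge a+b$, the other indices contribute at most
$$
\kappa\,(3h/4)^{-\eta}\sum_{i\ge0}\Big(\frac r{r+i}\Big)^\eta\lesssim h^{-\eta}r,
$$
where we used $r\ge w\ge1$. ∎

**Proof of Theorem 1.** We treat the converse first and the construction afterwards.

**Part (a).** Let $\Lambda(h)=R(h)+nPh^{1-\eta}$. We claim that
$$
D_a\lesssim\Lambda(L+1-a)\qquad\text{for }0\le a\le L.\tag{14}
$$
The function $\Lambda$ is decreasing, and $\Lambda(h/2)\le c_2\Lambda(h)$ with $c_2$ depending only on $\eta$. Let $c_1$ be the constant in (13). Fix $\vartheta\in(0,\frac12]$, depending only on $\eta$, with $c_1c_2\vartheta^\eta\le\frac12$. Put
$$
M=\max_{0\le a\le L}\frac{D_a}{\Lambda(L+1-a)},
$$
which is finite by (3). Consider any $a$, and let $h=L+1-a$.

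- If $\vartheta h<w$, then $\Lambda(h)\ge\vartheta^{\eta-1}nw$. Hence $D_a\le D_L\lesssim\Lambda(h)$ by (3).
- If $\vartheta h\ge w$, apply (13) with $\gamma=1$ and $r=\vartheta h$. This is allowed because $r\le L$ implies $R(r)\ge1$. Since $L+1-a'\ge h/2$, we get $D_a\le c_3\Lambda(h)+\frac12M\Lambda(h)$, with $c_3$ depending only on $\eta$.

In both cases $D_a/\Lambda(h)$ is at most $M/2$ plus a constant depending only on $\eta$. Thus $M\lesssim1$, which is (14).

Now apply (13) with $a=0$ and $r=ur_*$, where $u\ge1$. By (14), $D_{a'}\lesssim\Lambda(L)$. By (9), the bracket in (13) is at most a constant times
$$
u\,nPr_*L^{-\eta}+u^\eta\Big(\frac{r_*}L\Big)^\eta\big(R(L)+nPL^{1-\eta}\big)\le3u^\eta n\Xi .
$$
Moreover, $R(r)=u^{1-2q}n\Xi$. Whenever this is at least one, (4) and (13) yield
$$
C\lesssim n\log\gamma+u^{1-2q}n\Xi+\gamma^{-1}u^\eta n\Xi .
$$

If $\Xi\le1$, take $u=\gamma=1$, which (9) allows. This gives $C\lesssim n\Xi$.

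If $\Xi>1$, take $u=\Xi^{1/(2q-1)}$ and $\gamma=u^\eta\Xi$. Then $R(r)=n\ge1$, and $C\lesssim n(1+\log\Xi)$.

So $C\lesssim n\log(1+\Xi)$ in both cases. The second bound in (4), with $P\le L^\eta$, gives $C\lesssim n\log(1+L)$. This proves (a).

**Part (b).** *The scheme.* Take $T=1$, drop the frame index, and put
$$
d=\big\lfloor(P/r_*)^{1/(\eta-1)}\big\rfloor,\qquad J=\lfloor r_*/d\rfloor,\qquad K=kd,\qquad \alpha=\frac1{1+(2d)^\eta/P}.
$$
Since $w\le r_*\le P$, we have $1\le d\le w\le r_*$. Furthermore,
$$
\alpha^J\ge\exp\big(-2^\eta r_*d^{\eta-1}/P\big)\ge e^{-2^\eta},\qquad \frac{nJ}K\le\frac{4n}{R(r_*)}=\frac4\Xi .\tag{15}
$$

Let $\mathcal C_0=\{0\}$, and let group $\mathcal C_j$ consist of the clusters $(j-1)d+1,\dots,jd$ for $1\le j\le J$. The remaining clusters are silent. The source sends $\sqrt{P/n}\,\mathbf s$. A cluster $l\in\mathcal C_j$ sends $\sqrt{P/k}\,\boldsymbol\xi_l$, where
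$$
\boldsymbol\xi_l=\sqrt{\frac{\alpha}{P\,|\mathcal C_{j-1}|}}\ \sum_{m\in\mathcal C_{j-1}}(l-m)^{\eta/2}\,\mathbf y_{l,m}.
$$
Stack the vectors $\boldsymbol\xi_l$ of group $j$ into $\mathbf u_j$, and put $\mathbf u_0=\mathbf s$. Their dimensions are $K_0=n$ and $K_j=K$ for $j\ge1$. Then
$$
\mathbf u_j=\sqrt{\alpha/K_{j-1}}\ \mathbf W_j\mathbf u_{j-1}+\mathbf e_j .
$$
Here $\mathbf W_j$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The noise $\mathbf e_j$ has independent Gaussian entries of variance at most $\alpha(2d)^\eta/P=1-\alpha$. By induction, every entry of $\mathbf u_j$ has power at most one, so the scheme is elementary. The part of this power that comes from $\mathbf s$ is $\alpha^j$.

*Second moments.* Run a second copy of the system, marked by primes, with the same fading and with independent symbols and noise. Put
$$
\rho_j=\|\mathbf u_j\|^2/K_j,\qquad \psi_j=(\mathbf u_j')^{*}\mathbf u_j/K_j .
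$$
Given $\mathbf u_{j-1}$ and $\mathbf u'_{j-1}$, the pairs $(u_j(i),u_j'(i))$ are independent and jointly circular Gaussian. Their covariance is $\alpha\psi_{j-1}$. Their variances are at most $\alpha\rho_{j-1}+1-\alpha$ and $\alpha\rho'_{j-1}+1-\alpha$. For any such pair $(u,u')$, the variance of $u\overline{u'}$ is the product of the two variances. Hence
$$
\mathsf E\rho_j^2\le\Big(1+\frac1K\Big)\max\{1,\mathsf E\rho_{j-1}^2\},\qquad
\mathsf E|\psi_j|^2\le\alpha^2\,\mathsf E|\psi_{j-1}|^2+\frac{\max\{1,\mathsf E\rho_{j-1}^2\}}K .
$$
We have $\mathsf E\rho_0^2\le2$, $\mathsf E|\psi_0|^2=1/n$ and $J\le L\le K$. Therefore, for $j\le J$,
$$
\mathsf E\rho_j^2\le6,\qquad \mathsf E|u_j(i)|^4\le12,\qquad \mathsf E|\psi_j|^2\le\frac{\alpha^{2j}}n+\frac{6J}K .\tag{16}
$$

*The receiver.* The destination keeps the slots of a nonempty set $\mathcal J\subseteq\{1,\dots,J\}$ of groups. These contain $U=d|\mathcal J|$ clusters, and we let $\Delta$ bound their distances from the destination. It divides the reception from cluster $m$ by $\sqrt{Pg_{L+1-m}}$. The result is $\tilde{\mathbf y}=\mathbf v+\mathbf e$, where $\mathbf v$ stacks the vectors $k^{-1/2}\mathbf H_{L+1,m}\boldsymbol\xi_m$ and the independent noise $\mathbf e$ has covariance at most $\nu_\Delta\mathbf I$.

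Let $\mathbf F$ be the transfer matrix from $\mathbf s$ to $\mathbf v$. Let $\mathbf V\succeq\mathbf F\mathbf F^*$ be the covariance of $\mathbf v$ given the fading. By (15),
$$
\mathcal E:=\mathsf E\|\mathbf F\|^2=nd\sum_{j\in\mathcal J}\alpha^j\gtrsim nU .
$$
The same Gaussian computation as above, now applied to the rows at the destination, gives
$$
\mathsf E\operatorname{Tr}\mathbf V^2=\mathsf E|(\mathbf v')^{*}\mathbf v|^2\le n^2d^2\,\mathsf E\Big|\sum_{j\in\mathcal J}\psi_j\Big|^2+12\,nU .
$$
Minkowski's inequality, (15) and (16) now show that
$$
\mathsf E\|\mathbf F^*\tilde{\mathbf y}\|^2\le\mathsf E\operatorname{Tr}\mathbf V^2+\nu_\Delta\mathcal E\le\frac{\mathcal E^2}n(1+\varepsilon)
\qquad\text{for some}\qquad 0<\varepsilon\lesssim\frac1\Xi+\frac{1+\nu_\Delta}U .
$$
Since $\mathsf E\,\mathbf s^*\mathbf F^*\tilde{\mathbf y}=\mathcal E$, the estimate $\hat{\mathbf s}=\frac{n}{\mathcal E(1+\varepsilon)}\mathbf F^*\tilde{\mathbf y}$ satisfies $\mathsf E\|\mathbf s-\hat{\mathbf s}\|^2\le n\varepsilon/(1+\varepsilon)$. The Gaussian law maximizes entropy under a second-moment constraint, so
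$$
C\ge n\log(1+1/\varepsilon).
$$

*Case $r_0\le L$.* Keep all groups. Then $U\ge r_0/2$, and we may take $\Delta=L$, so that $\nu_\Delta=L^\eta/P\ge1$. Thus $(1+\nu_\Delta)/U\le4L^\eta/(Pr_0)=4/\Xi$.

*Case $r_0>L$.* Here $r_*=L$. Keep the last $\lfloor w/d\rfloor$ groups. Then $w/2\le U\le w$, and the distances are at most $L-Jd+U\le2w$. Thus $(1+\nu_\Delta)/U\lesssim1/w$.

In both cases $1/\varepsilon\gtrsim\min\{\Xi,w\}$, and hence $C\gtrsim n\log(1+\min\{\Xi,w\})$. Finally, $w^\eta\ge L$ gives $\eta\log(1+w)\ge\log(1+L)$. This proves (b). ∎

## VIII. Conclusion

For Rayleigh fading with power-law attenuation, $k\ge\max\{n,L\}$ and $L\le P\le L^\eta$, we have determined the rate of linear relaying with overhearing up to a constant factor. When the power is proportional to the length and $\eta\ge2$, the receptions discarded in [1] do not change the order of the required cluster size. At larger powers they allow a polynomial exchange of power for relays, and merging neighbouring clusters attains the best possible exchange.

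The converse concerns relays that have no channel knowledge, use only transmissions of preceding stages, and meet the power limit in every frame. It does not cover power averaged across frames or clusters, or schedules in which several stages transmit at once.

## Appendix

Fix a linear scheme and $a\in\{0,\dots,L\}$, and regard $\boldsymbol\zeta=(\mathbf z_0,\dots,\mathbf z_a)$ as the signal. Mark each observation $o$ with probability $\lambda_o$, independently of everything else, and let $\chi_o$ be the indicator of the mark. We require $\lambda_o=0$ at stages up to $a$ and $\lambda_o=1$ at the destination. The other probabilities are arbitrary.

The *pruned network* is obtained by replacing every marked row $\mathbf h_o$ by zero, while keeping the matrices $\mathbf A_l$. Let $\mathbf M_v$ be the transfer matrix from $\boldsymbol\zeta$ to $\mathbf x_v$ in the pruned network, and let $\mathbf S_v=\mathbf M_v^*\mathbf M_v$.

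In the original network, let $\mathbf f_o$ be the column of $\mathbf G_{l(o)}$ that multiplies $z_o$, and put
$$
\pi_o=\mathbf f_o^*\,\mathbf N_{l(o)}^{-1}\,\mathbf f_o .
$$

**Lemma 2.** *Let $\bar c_v=\sum_{o:\,v(o)=v}\lambda_og_o\,\mathsf E\pi_o$. Then*
$$
TD_a(\gamma)\le2\,\mathsf E\log\det\Big(\mathbf I+\gamma^{-1}\sum_v\bar c_v\mathbf S_v\Big).
$$

**Proof.** For $a<l\le L+2$, let $\mathbf B_l$ be the transfer matrix from $\boldsymbol\zeta$ to $\mathbf y_{L+1}$ when only the marked rows at stages below $l$ are replaced by zero. Then $\mathbf B_{a+1}=[\mathbf G_0\cdots\mathbf G_a]$ and $\mathbf B_{L+2}=\mathbf 0$. A signal that enters through observation $o$ propagates exactly as the noise $z_o$ does. Hence, for $a<l\le L+1$,
$$
\mathbf B_l=\mathbf B_{l+1}+\sum_{o:\,l(o)=l}\chi_o\sqrt{g_o}\ \mathbf f_o\mathbf h_o\mathbf M_{v(o)} .
$$

Condition on all marks and on all rows except the marked ones at stage $l$. This fixes $\mathbf B_{l+1}$, $\mathbf N_l$, and the $\mathbf f_o$ and $\mathbf M_{v(o)}$ in the sum. The remaining rows are independent, with mean zero and $\mathsf E\,\mathbf h_o^*\mathbf h_o=\mathbf I$. So the conditional mean of $\mathbf B_l^*\mathbf N_l^{-1}\mathbf B_l$ is
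$$
\mathbf B_{l+1}^*\mathbf N_l^{-1}\mathbf B_{l+1}+\sum_{o:\,l(o)=l}\chi_og_o\pi_o\,\mathbf S_{v(o)} .
$$

Let $\mathcal G$ be the σ-field generated by the independent pairs $(\chi_o,(1-\chi_o)\mathbf h_o)$. It is contained in the σ-field just used, and every $\mathbf S_v$ is $\mathcal G$-measurable. Take conditional means given $\mathcal G$, use $\mathbf N_l^{-1}\preceq\mathbf N_{l+1}^{-1}$ for $l\le L$, and sum over $l$. This gives
$$
\mathsf E[\mathbf C_a\mid\mathcal G]\preceq\sum_vc_v\mathbf S_v,\qquad c_v=\sum_{o:\,v(o)=v}\chi_og_o\,\mathsf E[\pi_o\mid\mathcal G].
$$

The variable $\pi_o$ depends only on rows at stages greater than $l(o)$. Therefore $\mathsf Ec_v=\bar c_v$. Moreover, $c_{m,t}$ is a function of the pairs at stages greater than $m$. It is thus independent of the family of all $\mathbf S_{m',t'}$ with $m'\le m$.

Put $\mathbf X_{-1}=\mathbf I$ and $\mathbf X_m=\mathbf X_{m-1}+\gamma^{-1}\sum_t\bar c_{m,t}\mathbf S_{m,t}$. By Jensen's inequality, the right half of (5), and $\mathbf I\preceq\mathbf X_m\preceq\mathbf X_L$,
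$$
\begin{aligned}
TD_a(\gamma)&\le\mathsf E\log\det\Big(\mathbf X_L+\gamma^{-1}\sum_vc_v\mathbf S_v\Big)\\
&\le\mathsf E\log\det\mathbf X_L+\gamma^{-1}\sum_{m,t}\mathsf E\big[c_{m,t}\operatorname{Tr}(\mathbf X_m^{-1}\mathbf S_{m,t})\big].
\end{aligned}
$$
By independence, the last term equals $\sum_m\mathsf E\operatorname{Tr}\big(\mathbf X_m^{-1}(\mathbf X_m-\mathbf X_{m-1})\big)$. By the left half of (5), this is at most $\mathsf E\log\det\mathbf X_L$. ∎

**Lemma 3.** *Let $\mu_l\ge0$ for $a<l\le L$. Define $\tau_{m,t}=Q_{m,t}$ for $m\le a$, and*
$$
\tau_{l,t}=e^{-\mu_l}\sum_{o:\,l(o)=l}\omega_{t,o}(1-\lambda_o)\,g_o\,\tau_{v(o)}\qquad\text{for }a<l\le L.\tag{17}
$$
*Then for all deterministic $\theta_v\ge0$,*
$$
\mathsf E\log\det\Big(\mathbf I+\sum_v\theta_v\mathbf S_v\Big)\le T\sum_{l=a+1}^L\Big(\mu_l+\frac{k\mu_l^2}2\Big)+\sum_v\theta_v\tau_v .
$$

**Proof.** Let $\mathsf E_a$ denote expectation given the rows at stages up to $a$. Put $\hat\tau_{m,t}=\operatorname{Tr}\mathbf S_{m,t}$ for $m\le a$, and extend $\hat\tau$ to later stages by the recursion (17). These numbers are fixed under the conditioning. Since (17) is linear and $\mathsf E\operatorname{Tr}\mathbf S_{m,t}=Q_{m,t}$ for $m\le a$, we have $\mathsf E\hat\tau_v=\tau_v$.

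For $a\le l\le L$ consider the polynomial
$$
F_l(\theta)=\mathsf E_a\det\Big(\mathbf I+\sum_{m\le l}\sum_t\theta_{m,t}\mathbf S_{m,t}\Big).
$$
We show by induction that
$$
F_l\trianglelefteq\exp\Big(T\sum_{m=a+1}^l\big(\mu_m+k\mu_m^2/2\big)\Big)\,\exp\Big(\sum_{m\le l}\sum_t\theta_{m,t}\hat\tau_{m,t}\Big).\tag{18}
$$

For $l=a$, stack the matrices $\mathbf M_{m,t}$ with $m\le a$ into $\mathbf M$. Then $F_a=\det(\mathbf I+\mathbf D\mathbf M\mathbf M^*)$, where the diagonal matrix $\mathbf D$ carries the corresponding variables. So (18) follows from (6) and $1+x\trianglelefteq e^x$.

Now let $l>a$, and let $\mathbf Y$ be the transfer matrix from $\boldsymbol\zeta$ to $\mathbf y_l$ in the pruned network. Its rows are $\mathbf Y_o=(1-\chi_o)\sqrt{g_o}\,\mathbf h_o\mathbf M_{v(o)}$. Given the rows and marks at earlier stages, they are independent and centered, and $\mathbf Y_o^*\mathbf Y_o$ has mean $(1-\lambda_o)g_o\mathbf S_{v(o)}$. Also,
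$$
\sum_t\theta_{l,t}\mathbf S_{l,t}=\mathbf Y^*\mathbf B\mathbf Y,\qquad \mathbf B=\mathbf A_l^*\mathbf D\mathbf A_l,
$$
where $\mathbf D$ now carries $\theta_{l,t}$ in the $k$ positions of frame $t$. Identity (8) gives
$$
F_l=\sum_I\det\mathbf B_{II}\prod_{o\in I}\Big((1-\lambda_o)\,g_o\frac{\partial}{\partial\theta_{v(o)}}\Big)F_{l-1}.
$$

By Cauchy–Binet, each $\det\mathbf B_{II}$ is a polynomial in the $\theta_{l,t}$ with nonnegative coefficients. The operator acting on $F_{l-1}$ therefore preserves $\trianglelefteq$. Applied to the right side of (18) for $l-1$, it multiplies that series by
$$
\det(\mathbf I+\mathbf B\boldsymbol\Theta)=\det(\mathbf I+\mathbf D\mathbf A_l\boldsymbol\Theta\mathbf A_l^*),\qquad \boldsymbol\Theta=\operatorname{diag}\big((1-\lambda_o)g_o\hat\tau_{v(o)}\big).
$$
The $k$ diagonal entries of $\mathbf A_l\boldsymbol\Theta\mathbf A_l^*$ that belong to frame $t$ sum to $e^{\mu_l}\hat\tau_{l,t}$. By (6) and (7), the multiplier is coefficientwise at most
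$$
\prod_{t=1}^T e^{\mu_l+k\mu_l^2/2}\exp(\theta_{l,t}\hat\tau_{l,t}).
$$
This proves (18).

Finally, Jensen's inequality gives $\mathsf E_a\log\det(\mathbf I+\sum_v\theta_v\mathbf S_v)\le\log F_L(\theta)$. Insert (18) and take expectations. ∎
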